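\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\title{A Nearly Tight Analysis of Diagonal Estimation for Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bv A\in\R^{n\times n}$ be symmetric with eigenvalues in $[-1,1]$, let $f$ be continuous, and let $\omega_f$ be the modulus of continuity of $\theta\mapsto f(\cos\theta)$. Let $e_N(f)$ be the smallest root mean square entry error to which a randomized adaptive algorithm can estimate $\diag(f(\bv A))$ with probability $2/3$ from $N$ products with $\bv A$, in the worst case over $\bv A$ and $n$. We prove that
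\[
c\,\max_k\sqrt{\frac kN}\,\omega_f(1/k)\;\le\; e_N(f)\;\le\; C\sum_k\sqrt{\frac kN}\,\omega_f(1/k).
\]
Here $c,C$ are absolute constants and $k$ runs over the powers of two up to $N$. The two sides are within a factor $O(\log N)$ for every $f$. They are within a constant factor for the inverse, the exponential and the Fermi--Dirac function, where they show that the costs of polynomial degree and of random sampling must multiply. We also show that $\Theta(1/\epsilon^2)$ products are necessary and sufficient, in the same worst case, to estimate the local spectral densities at all $n$ coordinates to root mean square Wasserstein error $\epsilon$.
\end{abstract}

\section{Introduction}
We study how many matrix-vector products with a symmetric matrix $\bv A$ are needed to estimate the diagonal of a matrix function $f(\bv A)$.

\begin{definition}[Optimal Diagonal Error]\label{def:error}
Let $f:[-1,1]\to\R$ be continuous. An $N$-query algorithm computes at most $N$ products $\bv A\bv x$, where each $\bv x$ may depend on random choices and on earlier products. It has \emph{accuracy} $\epsilon$ for $f$ if, for every $n$ and every symmetric $\bv A\in\R^{n\times n}$ with $\|\bv A\|_2\le1$, its output $\tilde{\bv f}\in\R^n$ satisfies
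\[
\|\tilde{\bv f}-\diag(f(\bv A))\|_2\le\epsilon\sqrt n
\]
with probability at least $2/3$. We write $e_N(f)$ for the infimum of the accuracies of $N$-query algorithms.
\end{definition}

Many uses of stochastic diagonal estimation have this form. Electron densities are diagonals of Fermi--Dirac functions or spectral projectors \cite{BKS07}. Marginal variances of a Gaussian are the diagonal of an inverse, and subgraph centralities are the diagonal of an exponential. The usual method replaces $f$ by a polynomial $p$ and applies Hutchinson's estimator to $p(\bv A)$. Dharangutte and Musco \cite{DM22}, sharpening \cite{BN22}, showed that $O(\log(2/\delta)/\epsilon^2)$ random probes then suffice with probability $1-\delta$, whatever the dimension. Each probe costs $\deg p$ products with $\bv A$, so the total cost is a degree times a sample size.

Dharangutte and Musco asked whether some other estimator could be better, in general or on special classes of matrices. For matrix functions the question is whether these two costs must multiply. A single probe generates $\deg p$ vectors, and an algorithm might reuse them, or pass many probes through one recurrence. The lower bounds we know of address one cost at a time. Amsel et al.\ \cite{ACD24} proved that $\Omega(1/\epsilon^2)$ products are needed to match the guarantee of \cite{DM22} for $\diag(\bv A)$. Derezi\'nski, Epperly and Meyer \cite{DEM26}, building on \cite{CDL23}, proved that estimating $\tr f(\bv A)$ requires a number of products proportional to an approximation degree of $f$.

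Our main result treats both costs together, for every continuous function. Define
\[
\omega_f(t)=\max_{|\theta-\theta'|\le t}|f(\cos\theta)-f(\cos\theta')|
\qquad\text{and}\qquad
\mathcal D_N=\{1,2,4,\ldots\}\cap[1,N].
\]

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every continuous $f:[-1,1]\to\R$ and every $N\ge1$,
\[
c\,\max_{k\in\mathcal D_N}\sqrt{\frac kN}\,\omega_f(1/k)\;\le\; e_N(f)\;\le\; C\sum_{k\in\mathcal D_N}\sqrt{\frac kN}\,\omega_f(1/k).
\]
\end{theorem}

The term indexed by $k$ is the sampling error of $N/k$ probes of degree $k$, applied to a function of size $\omega_f(1/k)$. The theorem says that no algorithm avoids this error at any scale $k$. The sum is at most $1+\log_2N$ times the maximum. It is at most a constant times the maximum when its terms decay geometrically away from the largest one, as happens in the following cases.

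\begin{corollary}\label{cor:examples}
For $0<\epsilon\le\epsilon_0$, the number of products necessary and sufficient for accuracy $\epsilon$, in the worst case over all $n$ and all symmetric $\bv A$ with the stated eigenvalues, is as follows.
\[
\begin{array}{lll}
\text{Matrix function}&\text{Eigenvalues of }\bv A&\text{Products}\\ \hline
\bv A^{-1}&[1,\kappa],\ \kappa\ge2&\Theta(\sqrt\kappa/\epsilon^2)\\
e^{-t\bv A},\ t\ge1&[0,1]&\Theta(\sqrt t/\epsilon^2)\\
\cos(t\bv A)\text{ or }(\bv I+e^{t\bv A})^{-1},\ t\ge1&[-1,1]&\Theta(t/\epsilon^2)\\
\sign(\bv A)&[-1,-\eta]\cup[\eta,1],\ 0<\eta\le1/2&\Theta(1/(\eta\epsilon^2))\\
\bv A^s,\ 0<s\le1,\ s\ne1/4&[0,1]&\Theta(\epsilon^{-\max(2,\,1/(2s))})
\end{array}
\]
The constants, including $\epsilon_0$, are absolute, except that in the last row they depend on $s$.
\end{corollary}

In every row $\|f(\bv A)\|_F\le\sqrt n$. The lower bounds therefore also hold for the guarantee of \cite{DM22}, in which the error is $\epsilon$ times the Frobenius norm of the off-diagonal part of $f(\bv A)$.

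Our estimator can handle many functions at once. Let $\mu_i$ be the probability measure with $\int f\,d\mu_i=f(\bv A)_{ii}$ for all $f$. It is called the \emph{local spectral density}, or local density of states, at coordinate $i$ \cite{WWAF06,DBB19}.

\begin{theorem}\label{thm:ldos}
For each of the two guarantees below and every $N\ge1$, there is an $N$-query algorithm that returns probability measures $\tilde\mu_1,\ldots,\tilde\mu_n$ on $[-1,1]$ and meets the guarantee for every symmetric $\bv A$ with $\|\bv A\|_2\le1$ and every $i$.
\begin{enumerate}
\item[(a)] $\E\,W_1(\tilde\mu_i,\mu_i)^2\le C/N$, where $W_1$ is the Wasserstein distance.
\item[(b)] There is a random variable $Z_i$ with $\E Z_i^2\le C\log^3(2N)$ such that
\[
\Big|\int f\,d\tilde\mu_i-f(\bv A)_{ii}\Big|\le Z_i\,e_N(f)\qquad\text{for all continuous $f$ simultaneously.}
\]
\end{enumerate}
In the worst case over $n$, the rate in (a) is optimal, even on average over $i$.
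\end{theorem}

By (a), all $n$ local densities cost only a constant factor more than the diagonal of $\bv A$, which lists their means. For comparison, the kernel polynomial method with degree $1/\epsilon$ and $1/\epsilon^2$ probes uses $1/\epsilon^3$ products. Letting the number of probes fall with the degree, as \cite{MMRS24} does for the global density, would give $O(\log^2(1/\epsilon)/\epsilon^2)$ through the moment bound of that paper. By (b), a single run made before $f$ is chosen is nearly optimal for every $f$.

The main work is the lower bound. We hide a diagonal matrix under noise from a generalized Cauchy, or Hua--Pickrell, ensemble \cite{Hua63,BO01}. The likelihood of an adaptive algorithm's observations is then explicit, and a scaling identity bounds their Fisher information. The upper bounds use multilevel Monte Carlo \cite{Giles15}, which Hallman and Troester \cite{HT22} applied to polynomial trace estimation. Given their idea, the upper bound for one fixed $f$ is routine. Theorem~\ref{thm:ldos} needs a further ingredient: an estimator that is accurate for all bounded polynomials of degree $k$ at once, with a number of probes independent of $k$.

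Two limitations remain. The lower bounds take $n$ sufficiently large in terms of $N$ and $f$, and we do not determine the complexity for each fixed $n$. Also, the logarithmic gap in Theorem~\ref{thm:main} stays open when $\omega_f(t)$ is of order $\sqrt t$ over many scales, as it is for $\bv A^{1/4}$.

\section{Preliminaries}
\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\bv e_i$ for the $i$th standard basis vector. For a function, $\|f\|_\infty$ is the maximum of $|f|$ on $[-1,1]$. The distance $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$. The letters $c,C$ stand for positive absolute constants that may differ between occurrences. Algorithms use exact arithmetic and measurable rules, and only products with the input are counted.

\medskip
\noindent\textbf{Polynomial Approximation.} Let $T_j$ be the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$, and let $E_j(f)=\min_{\deg p\le j}\|f-p\|_\infty$. We have $\omega_f(jt)\le j\,\omega_f(t)$ for integers $j\ge1$. Jackson's theorem states that $E_j(f)\le C\omega_f(1/(j+1))$. Bernstein's inequality states that $\max|P'|\le j\max|P|$ for a trigonometric polynomial $P$ of degree at most $j$. See \cite{DL93} for both.

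\medskip
\noindent\textbf{Random Matrices.} We use two standard results.

\begin{fact}[{\cite[Section 2.6]{AGZ10}, \cite[Proposition 2.1]{BG13}}]\label{fact:gas}
Let $V:\R\to\R$ be continuous with $\liminf_{|x|\to\infty}V(x)/\log|x|>1$. Let $\lambda_1,\ldots,\lambda_n$ have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-n\sum_iV(\lambda_i)}$. Suppose that $\nu$ is a probability measure with bounded density and support $[-b,b]$, and that $V(x)-\int\log|x-u|\,d\nu(u)$ is constant on $[-b,b]$ and strictly larger elsewhere. Then, in probability as $n\to\infty$, the empirical distribution of the $\lambda_i$ converges weakly to $\nu$ and $\max_i|\lambda_i|\to b$.
\end{fact}

\begin{fact}[{\cite[Chapter 5]{Meckes19}}]\label{fact:poincare}
If $\bv U$ is uniformly distributed on $SO(n)$ and $F$ is a real function that is $L$-Lipschitz in the Frobenius norm, then $F(\bv U)$ has variance at most $CL^2/n$.
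\end{fact}

\subsection{Relation Between Diagonal Estimation and Polynomial Approximation}
Averaging the entries of a diagonal estimate gives an estimate of $\frac1n\tr f(\bv A)$. The moment matching method of \cite{CDL23,DEM26} therefore yields the following bound. Appendix~\ref{app:moments} proves it in this exact form.

\begin{lemma}\label{lem:degree}
For every continuous $f$ and every $N\ge1$, we have $e_N(f)\ge E_{4N}(f)$.
\end{lemma}

The lemma says nothing about sampling error, since its right side vanishes for polynomials of degree at most $4N$. We use it only to reduce the lower bound to that case.

\section{Proof of the Lower Bound}\label{sec:lower}
A natural first attempt is to take $\bv A$ from a rotation invariant ensemble, as in \cite{BHSW20,CDL23,ACD24}. The diagonal of $f(\bv A)$ is then constant up to fluctuations of order $1/\sqrt n$. A lower bound of $N$ products requires $n\ge N$, so these fluctuations are too small to force an error of $\sqrt{k/N}$ for large $k$.

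We instead plant the diagonal. Our input is $\bv B=\bv D+y\bv W$, where $\bv D$ is diagonal and $y$ is of order $1/k$. The noise $y\bv W$ has norm below $1/4$, and most of its eigenvalues have size $O(y)$. For a suitable function $h$, the entry $h(\bv B)_{ii}$ is then close to $h(D_{ii})$. On the other hand, the few large eigenvalues obstruct the algorithm: we show that a product reveals only $O(1/y)$ Fisher information about a typical $D_{ii}$. Gaussian noise of norm $y$ would allow information of order $1/y^2$. This difference supplies the factor $k$.

\subsection{The Noise Distribution}
\begin{definition}[Generalized Cauchy Matrix]\label{def:cauchy}
For $\tau\in(0,1]$, let $a=(1+\tau)n/2$. We let $\bv W$ be a real symmetric $n\times n$ matrix with density proportional to $\det(\bv I+\bv W^2)^{-a}$.
\end{definition}

This density is invariant under orthogonal conjugation. Its eigenvalue density has the form in Fact~\ref{fact:gas}, with $V(x)=\frac{1+\tau}2\log(1+x^2)$. It is integrable because $|\lambda_i-\lambda_j|^2\le(1+\lambda_i^2)(1+\lambda_j^2)$ and $2a>n$.

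\begin{lemma}\label{lem:spectrum}
Fix $\tau$ and let $b=\sqrt{1+2\tau}/\tau$. In probability as $n\to\infty$, we have $\|\bv W\|_2\to b$, and the eigenvalue distribution of $\bv W$ converges weakly to the measure $\nu$ on $[-b,b]$ with density
\[
\frac{\tau\sqrt{b^2-x^2}}{\pi(1+x^2)}\le\frac1{1+x^2}.
\]
\end{lemma}
\begin{proof}
Let $G(z)=\big((1+\tau)z-\tau\sqrt{z^2-b^2}\big)/(1+z^2)$, where the root is asymptotic to $z$ at infinity. Since $\tau^2(1+b^2)=(1+\tau)^2$, the numerator vanishes at $z=\pm\mathrm i$. Thus $G$ is analytic off $[-b,b]$, and $G(z)\sim1/z$ at infinity. Cauchy's formula and the jump of $G$ across $[-b,b]$ show that $G(z)=\int(z-u)^{-1}d\nu(u)$ and that $\nu$ has mass one.

The derivative of $V(x)-\int\log|x-u|\,d\nu(u)$ is $V'(x)-\operatorname{Re}G(x+\mathrm i0)$. This is zero on $[-b,b]$ and equals $\sign(x)\,\tau\sqrt{x^2-b^2}/(1+x^2)$ elsewhere. Hence Fact~\ref{fact:gas} applies. The density bound follows from $\tau b\le\sqrt3$.
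\end{proof}

\subsection{Information Bound}
Fix a deterministic algorithm that makes $m<n$ queries to a symmetric matrix $\bv B$. We may assume that its queries $\bv x_1,\ldots,\bv x_m$ are orthonormal, and we collect them as the columns of $\bv X$.

At step $j$, choose an orthonormal basis for the orthogonal complement of $\bv x_1,\ldots,\bv x_{j-1}$. The basis starts with $\bv x_j$ and depends only on earlier responses. Let $\xi_j\in\R^{n-j+1}$ list the inner products of $\bv B\bv x_j$ with these basis vectors. By symmetry of $\bv B$, the remaining components of $\bv B\bv x_j$ are already known. So the \emph{transcript} $\xi=(\xi_1,\ldots,\xi_m)$ determines $\bv X$, $\bv B\bv X$ and the output.

\begin{lemma}[Likelihood of a Transcript]\label{lem:likelihood}
Let $\bv B=\bv D+y\bv W$, with $\bv D$ a fixed diagonal matrix and $y>0$. Put $\bv Y=\bv B\bv X-\bv D\bv X$ and $\bv H=\bv X^T\bv Y$. Then $\xi$ has density
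\[
q_{\bv D,y}(\xi)=Z^{-1}\,y^{\gamma}\,\frac{\det(y^2\bv I+\bv H^2)^{\alpha}}{\det(y^2\bv I+\bv Y^T\bv Y)^{\beta}},
\]
where $Z$ depends only on $n,m,\tau$, and
\[
\alpha=\frac{\tau n+m-1}2,\qquad\beta=\alpha+a,\qquad\gamma=m\Big(\tau n+\frac{m-1}2\Big)\le2\alpha m.
\]
\end{lemma}
\begin{proof}
Step $j$ conjugates the unexplored block of $\bv B$ by an orthogonal matrix that depends on $\xi_1,\ldots,\xi_{j-1}$, and then reads its first column. Orthogonal conjugation preserves Lebesgue measure on symmetric matrices. By Fubini's theorem, so does the bijection taking $\bv B$ to $\xi$ together with the final unexplored block. The density of $\xi$ is therefore the integral of the density of $\bv B$ over that block.

We evaluate this integral by the Schur complement method of Hua \cite{Hua63}. First let $y=1$. In an orthonormal basis that starts with $\bv X$, write
\[
\bv B-\bv D=\begin{bmatrix}\bv H&\bv F^T\\ \bv F&\bv W_\perp\end{bmatrix}.
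\]
Here $\bv H$ and $\bv F$ are fixed by $\xi$ and $\bv D$, and we integrate over $\bv W_\perp$. Set
\[
\bv R=\bv I+\bv F(\bv I+\bv H^2)^{-1}\bv F^T,\qquad\bv S=\bv F\bv H(\bv I+\bv H^2)^{-1}\bv F^T.
\]
Then $\det(\bv I+\mathrm i\bv W)=\det(\bv I+\mathrm i\bv H)\det(\bv R+\mathrm i(\bv W_\perp-\bv S))$. Substitute $\bv W_\perp=\bv S+\bv R^{1/2}\bv W_0\bv R^{1/2}$, a change of variables with Jacobian $(\det\bv R)^{(n-m+1)/2}$. Taking squared moduli gives
\[
\det(\bv I+\bv W^2)=\det(\bv I+\bv H^2)\,(\det\bv R)^2\,\det(\bv I+\bv W_0^2).
\]
The integral over $\bv W_0$ is a constant. Since $2a-(n-m+1)/2=\beta$, the remaining factor is $\det(\bv I+\bv H^2)^{-a}(\det\bv R)^{-\beta}$. Also $\bv Y^T\bv Y=\bv H^2+\bv F^T\bv F$, so $\det\bv R=\det(\bv I+\bv Y^T\bv Y)/\det(\bv I+\bv H^2)$. This proves the formula for $y=1$.

For general $y$, replace $\bv Y,\bv H$ by $\bv Y/y,\bv H/y$ and multiply by $y^{-\dim\xi}$, where $\dim\xi=mn-m(m-1)/2$. The resulting power of $y$ is $2am-\dim\xi=\gamma$.
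\end{proof}

Write $\partial_\Delta$ for the derivative with respect to $\bv D$ in the direction of a diagonal matrix $\bv\Delta$, with $\xi$ held fixed.

\begin{lemma}[Information in $m$ Products]\label{lem:information}
There is a positive semidefinite matrix $\bv\Theta$, depending on $\bv D$ and $\xi$, such that
\[
-\partial_\Delta^2\log q_{\bv D,y}(\xi)\le\tr(\bv\Delta^2\bv\Theta)\quad\text{for all diagonal }\bv\Delta,
\qquad\text{and}\qquad
\E\tr\bv\Theta\le\frac{3m(\tau n+m)}{y^2}.
\]
The expectation is over $\xi$ for any fixed $\bv D$. Moreover, for each fixed $\bv\Delta$,
\begin{equation}\label{eq:fisher}
\E\big[(\partial_\Delta\log q_{\bv D,y})^2\big]\le\E\tr(\bv\Delta^2\bv\Theta).
\end{equation}
\end{lemma}
\begin{proof}
With $\xi$ fixed, $\partial_\Delta\bv Y=-\bv\Delta\bv X$ and $\partial_\Delta\bv H=-\bv X^T\bv\Delta\bv X$. Let $\bv M=y^2\bv I+\bv Y^T\bv Y$. Then
\[
\partial_\Delta^2\log\det\bv M=2\tr(\bv M^{-1}\bv X^T\bv\Delta^2\bv X)-\|\bv M^{-1/2}(\partial_\Delta\bv M)\bv M^{-1/2}\|_F^2\le2\tr(\bv M^{-1}\bv X^T\bv\Delta^2\bv X).
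\]
Since $\det(y^2\bv I+\bv H^2)=|\det(\bv H+\mathrm iy\bv I)|^2$ and $\|(\bv H+\mathrm iy\bv I)^{-1}\|_2\le1/y$,
\[
-\partial_\Delta^2\log\det(y^2\bv I+\bv H^2)=2\operatorname{Re}\tr\Big[\big((\bv H+\mathrm iy\bv I)^{-1}\bv X^T\bv\Delta\bv X\big)^2\Big]\le\frac2{y^2}\tr(\bv X^T\bv\Delta^2\bv X).
\]
The first claim therefore holds with $\bv\Theta=\bv X(2\beta\bv M^{-1}+2\alpha y^{-2}\bv I)\bv X^T$.

We have $\|\bv M^{-1/2}\|_2\le1/y$ and $\|\bv Y\bv M^{-1/2}\|_2\le1$. It follows that the first two derivatives of $\log q$ in $\bv D$, and its derivative in $y$, are bounded uniformly in $\xi$ and $\bv D$, and locally uniformly in $y$. We may thus differentiate $\int q_{\bv D,y}\,d\xi=1$ under the integral sign. Two derivatives in $\bv D$ give $\E(\partial_\Delta\log q)^2=-\E\,\partial_\Delta^2\log q$, which proves \eqref{eq:fisher}. One derivative in $y$ gives $\E\,\partial_y\log q=0$, that is,
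\begin{equation}\label{eq:scaling}
2\beta\,\E\tr\bv M^{-1}=\frac\gamma{y^2}+2\alpha\,\E\tr(y^2\bv I+\bv H^2)^{-1}\le\frac{4\alpha m}{y^2}.
\end{equation}
Hence $\E\tr\bv\Theta\le6\alpha m/y^2\le3m(\tau n+m)/y^2$.
\end{proof}

Identity \eqref{eq:scaling} is what controls adaptivity. An algorithm would like to query directions on which the noise has size $O(y)$. Each such direction contributes a constant to $y^2\tr\bv M^{-1}$. When $n\ge m/\tau$, the identity says that $m$ queries find only $O(\tau m)$ of them in expectation, however they are chosen.

\subsection{Localization of the Diagonal}
Next we show that the noise changes the diagonal of a matrix function only slightly, and that for large $n$ this change is essentially determined by $\bv D$.

\begin{lemma}\label{lem:local}
Let $h$ be a polynomial with $|h(x)-h(x')|\le|x-x'|^{1/2}$ on $[-3/4,3/4]$. Let $I\subseteq[-1/2,1/2]$ be an interval of length $t$, let $0<y\le\min(t,1/8)$, and set $\tau=8y$. For each diagonal $\bv D$ with entries $d_i\in I$ there is a vector $\boldsymbol\psi(\bv D)\in\R^n$ with the following properties.
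\begin{enumerate}
\item[(a)] $|\psi_i(\bv D)-h(d_i)|\le40(yt)^{1/4}$ for all $i$.
\item[(b)] Let $\bv B=\bv D+y\bv W$. As $n\to\infty$, uniformly in $\bv D$, we have $\Pr[\|\bv B\|_2\le3/4]\to1$, and $n^{-1/2}\|\diag(h(\bv B))-\boldsymbol\psi(\bv D)\|_2\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bv W=\bv U\bv\Lambda\bv U^T$, with the eigenvalues sorted and with $\bv U$ uniform on $SO(n)$ and independent of $\bv\Lambda$. Split $[-b,b]$ into $n$ consecutive closed intervals of $\nu$-mass $1/n$. Let $\bv\Lambda^\circ$ be diagonal, with $j$th entry equal to the point of the $j$th interval that is closest to zero. Define
\[
\bv W^\circ=\bv U\bv\Lambda^\circ\bv U^T,\qquad\bv B^\circ=\bv D+y\bv W^\circ,\qquad\boldsymbol\psi(\bv D)=\E_{\bv U}\diag(h(\bv B^\circ)).
\]
Since $yb\le\sqrt3/8<1/4$, we always have $\|\bv B^\circ\|_2\le3/4$. By Lemma~\ref{lem:spectrum}, the same holds for $\bv B$ with probability tending to one.

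The sorted entries of $\bv\Lambda$ and $\bv\Lambda^\circ$ have the same limiting distribution and are bounded with probability tending to one. Hence $n^{-1}\|\bv\Lambda-\bv\Lambda^\circ\|_F^2\to0$ in probability. On matrices of spectral norm at most one, a fixed polynomial is Lipschitz in the Frobenius norm, with a constant independent of $n$. So $n^{-1/2}\|h(\bv B)-h(\bv B^\circ)\|_F\to0$ in probability. For the same reason, Fact~\ref{fact:poincare} shows that each $h(\bv B^\circ)_{ii}$ has variance $O(1/n)$. This proves (b).

For (a), let $\mu_i^\circ$ be the local spectral density of $\bv B^\circ$ at $i$. Fix $v>0$ and put $R=\max(t,v)$. Let $\bv P$ project onto the eigenvectors of $y\bv W^\circ$ whose eigenvalues exceed $R$ in magnitude, and let $\bv u=(\bv I-\bv P)\bv e_i$. The entries of $\bv\Lambda^\circ$ were rounded toward zero, so the density bound in Lemma~\ref{lem:spectrum} gives
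\[
\E\|\bv P\bv e_i\|_2^2\le\nu(|x|>R/y)\le\frac{2y}R,\qquad
\E\|y\bv W^\circ\bv u\|_2^2\le\int\min(y^2x^2,R^2)\,d\nu\le4yR.
\]
Since $(\bv D-d_i\bv I)\bv e_i=\bv 0$, we have $(\bv B^\circ-d_i\bv I)\bv u=y\bv W^\circ\bv u-(\bv D-d_i\bv I)\bv P\bv e_i$. Therefore
\[
\E\|(\bv B^\circ-d_i\bv I)\bv u\|_2^2\le8yR+4t^2y/R\le12yR.
\]
Now project $\bv e_i=\bv P\bv e_i+\bv u$ onto the eigenvectors of $\bv B^\circ$ with eigenvalues farther than $v$ from $d_i$. This gives
\[
\E\,\mu_i^\circ(|x-d_i|>v)\le2\,\E\|\bv P\bv e_i\|_2^2+\frac2{v^2}\E\|(\bv B^\circ-d_i\bv I)\bv u\|_2^2\le\frac{28yR}{v^2}\le\frac{28y(t+v)}{v^2}.
\]
Integrate this tail bound above $v_0=\sqrt{yt}$, and note that $y\le v_0$:
\[
|\psi_i(\bv D)-h(d_i)|\le\E\int|x-d_i|^{1/2}d\mu_i^\circ\le\sqrt{v_0}+\int_{v_0}^\infty\frac{14y(t+v)}{v^{5/2}}\,dv\le\Big(1+\frac{28}3+28\Big)\sqrt{v_0}.\qedhere
\]
\end{proof}

\subsection{Lower Bound at a Single Scale}
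We combine the last two lemmas by the method behind the van Trees inequality \cite{GL95}. That inequality bounds a mean squared error. Two additional second moment estimates give a bound that holds with constant probability.

\begin{lemma}\label{lem:scale}
Let $h$ be a polynomial with $|h(x)-h(x')|\le|x-x'|^{1/2}$ on $[-3/4,3/4]$. Suppose that $t>0$, that $I=[x_0,x_0+t]\subseteq[-1/2,1/2]$, and that $|h(x_0)-h(x_0+t)|\ge\sqrt t/2$. If an $m$-query algorithm has accuracy $\epsilon$ for $h$ on all symmetric matrices of norm at most $3/4$, then
\[
\epsilon\ge\frac c{\sqrt{m+1/t}}.
\]
\end{lemma}
\begin{proof}
Changing the sign of $h$ if needed, assume $h(x_0)-h(x_0+t)\ge\sqrt t/2$. Clip the entries of the output $\tilde{\bv f}$ to the range of $h$ on $[-3/4,3/4]$, which cannot increase the error on valid inputs. We condition on the algorithm's random choices. All estimates below are uniform in those choices. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $h,m,t$ fixed.

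Set $y=t/640^4$ and $\tau=8y$. Lemma~\ref{lem:local} gives $|\psi_i-h(d_i)|\le\sqrt t/16$. For $n>m/\tau$, Lemma~\ref{lem:information} gives
\begin{equation}\label{eq:total}
\E\tr\bv\Theta\le48mn/y.
\end{equation}

Fix, once and for all, a probability density $\rho_0\in C^2(\R)$ that is positive exactly on $(0,1)$, increases on $[0,\frac1{64}]$, is constant on $[\frac1{64},\frac{63}{64}]$, and decreases on $[\frac{63}{64},1]$. Its maximum $\rho_*$ is at least one. The integral $J_0=\int(\rho_0')^2/\rho_0$ is finite, because a nonnegative $C^2$ function satisfies $(\rho_0')^2\le2\rho_0\max|\rho_0''|$.

Draw $d_1,\ldots,d_n$ independently from $\rho(x)=\rho_0((x-x_0)/t)/t$, and run the algorithm on $\bv B=\bv D+y\bv W$. Define vectors $\boldsymbol\sigma,\boldsymbol\ell,\bv s$ by
\[
\sigma_i=\frac{\rho'(d_i)}{\rho(d_i)},\qquad\ell_i=\frac\partial{\partial d_i}\log q_{\bv D,y}(\xi),\qquad\bv s=\boldsymbol\sigma+\boldsymbol\ell.
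\]
Thus $\bv s$ is the gradient in $(d_1,\ldots,d_n)$ of $\log Q$, where $Q=q_{\bv D,y}(\xi)\prod_i\rho(d_i)$ is the joint density. We estimate the three terms in
\begin{equation}\label{eq:three}
\langle\boldsymbol\psi-\tilde{\bv f},\bv s\rangle=\langle\boldsymbol\psi,\boldsymbol\sigma\rangle+\langle\boldsymbol\psi,\boldsymbol\ell\rangle-\langle\tilde{\bv f},\bv s\rangle.
\end{equation}

\emph{First term.} The positive and negative parts of $\rho'$ each have mass $\rho_*/t$. They lie within $t/64$ of $x_0$ and of $x_0+t$, respectively. Hence
\[
\E\Big[h(d_i)\sigma_i-\frac{\sqrt t}{16}|\sigma_i|\Big]\ge\frac{\rho_*}t\Big(\frac{\sqrt t}2-2\sqrt{\frac t{64}}-\frac{2\sqrt t}{16}\Big)\ge\frac1{8\sqrt t}.
\]
The bracketed variables are i.i.d., and the $i$th is at most $\psi_i\sigma_i$. By the law of large numbers, $\langle\boldsymbol\psi,\boldsymbol\sigma\rangle\ge n/(9\sqrt t)$ with probability $1-o(1)$.

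\emph{Second term.} The vector $\boldsymbol\psi$ has bounded entries and depends only on $\bv D$. Condition on $\bv D$ and apply \eqref{eq:fisher} with $\boldsymbol\psi$ on the diagonal of $\bv\Delta$. By \eqref{eq:total}, $\E\langle\boldsymbol\psi,\boldsymbol\ell\rangle^2=O(n)$.

\emph{Third term.} The vector $\tilde{\bv f}$ has bounded entries and depends only on $\xi$. Fix $\xi$ and put $\tilde{\bv f}$ on the diagonal of $\bv\Delta$. As a function of $\bv D$, the density $Q$ is $C^2$ with compact support, so $\partial_\Delta^2Q$ integrates to zero. Where $Q>0$, we have $\partial_\Delta^2Q=Q\cdot(\langle\tilde{\bv f},\bv s\rangle^2+\partial_\Delta^2\log Q)$. Integrating also over $\xi$ and using the pointwise bound in Lemma~\ref{lem:information},
\[
\E\langle\tilde{\bv f},\bv s\rangle^2\le\E\Big[\tr(\bv\Delta^2\bv\Theta)+\sum_i\tilde f_i^2\,|(\log\rho)''(d_i)|\Big]=O(n).
\]
The last step uses \eqref{eq:total} and $\E|(\log\rho)''(d_i)|\le\int|\rho''|+J_0/t^2<\infty$.

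By Chebyshev's inequality, the quantity in \eqref{eq:three} is at least $n/(10\sqrt t)$ with probability $1-o(1)$. Summing \eqref{eq:fisher} over $\bv\Delta=\bv e_i\bv e_i^T$ gives $\E\|\boldsymbol\ell\|_2^2\le\E\tr\bv\Theta$, so
\[
\E\|\bv s\|_2^2\le\frac{2nJ_0}{t^2}+\frac{96mn}y\le\frac{Cn(m+1/t)}t.
\]
Markov's inequality and Cauchy--Schwarz now show that, with probability at least $9/10-o(1)$,
\[
\|\boldsymbol\psi-\tilde{\bv f}\|_2\ge\frac{\langle\boldsymbol\psi-\tilde{\bv f},\bv s\rangle}{\|\bv s\|_2}\ge\frac{c\sqrt n}{\sqrt{m+1/t}}.
\]
This remains true after averaging over the algorithm's random choices. By Lemma~\ref{lem:local}(b) and the assumed accuracy, we also have $\|\boldsymbol\psi-\tilde{\bv f}\|_2\le(\epsilon+o(1))\sqrt n$ with probability at least $2/3-o(1)$. For large $n$ the two events intersect, and the lemma follows.
\end{proof}

\subsection{Completing the Proof}
It remains to choose the interval $I$. The most difficult part of $f$ may lie near $\pm1$, so we first move it to the interior by composing with $T_3$.

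\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose an $N$-query algorithm has accuracy $\epsilon$ for $f$. By Lemma~\ref{lem:degree}, some polynomial $p$ of degree at most $4N$ has $\|f-p\|_\infty\le\epsilon$. The same algorithm has accuracy $2\epsilon$ for $p$. Let $P(\theta)=p(\cos\theta)$ and
\[
M=\sup_{\theta\ne\theta'}\frac{|P(\theta)-P(\theta')|}{|\theta-\theta'|^{1/2}}.
\]
We claim that $M\le C\sqrt N\epsilon$. This suffices, because for $k\le N$ it gives
\[
\omega_f(1/k)\le M/\sqrt k+2\epsilon\le C\sqrt{N/k}\;\epsilon.
\]

Assume $M>0$. Since $P$ is smooth, even and $2\pi$-periodic, the supremum is attained at some $\theta_0<\theta_1$ in $[0,\pi]$. These points cannot be too close. Let $L=\max|P'|$, so that $\max|P''|\le4NL$ by Bernstein's inequality. Over a step of length $1/(4N)$ from a maximizer of $|P'|$, the value of $P$ changes by at least $L/(8N)$. Hence $L\le4M\sqrt N$. As $M\sqrt{\theta_1-\theta_0}\le L(\theta_1-\theta_0)$, we get $\theta_1-\theta_0\ge1/(16N)$.

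Define $h=(p\circ T_3)/(\sqrt6M)$, so that $h(x)=P(3\arccos x)/(\sqrt6M)$. The function $\arccos$ is $2$-Lipschitz on $[-3/4,3/4]$, so $|h(x)-h(x')|\le|x-x'|^{1/2}$ there. For $j=0,1$ let $x_j=\cos((2\pi-\theta_j)/3)$. These points lie in $[-1/2,1/2]$ and satisfy $T_3(x_j)=\cos\theta_j$. Their distance $t=x_1-x_0$ lies between $(\theta_1-\theta_0)/4$ and $(\theta_1-\theta_0)/3$. Therefore
\[
t\ge\frac1{64N}\qquad\text{and}\qquad|h(x_0)-h(x_1)|=\sqrt{\frac{\theta_1-\theta_0}6}\ge\frac{\sqrt t}2.
\]

If $\|\bv B\|_2\le3/4$, then $\bv A=T_3(\bv B)$ has norm at most one, and a product with $\bv A$ costs three products with $\bv B$. So there is a $3N$-query algorithm with accuracy $2\epsilon/(\sqrt6M)$ for $h$. By Lemma~\ref{lem:scale}, this accuracy is at least $c/\sqrt{67N}$, which proves the claim.
\end{proof}

\section{Estimators for General Functions}\label{sec:upper}
When a matrix is given as a product of two factors, one can estimate its diagonal by applying both factors to the same random vector, as in \cite{MSS12}. We construct a fixed set of factors that serves all polynomials of a given degree.

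\begin{lemma}[Factored Interpolation]\label{lem:factor}
Let $k\ge1$ and $J=3k+1$. There are points $x_l\in[-1,1]$ and polynomials $u_l,v_l$ of degree at most $3k$, for $l=1,\ldots,J$, such that
\[
p=\sum_{l=1}^Jp(x_l)\,u_lv_l\quad\text{whenever }\deg p\le k,
\]
and such that $\sum_lu_l^2\le2$ and $\sum_lv_l^2\le14$ on $[-1,1]$.
\end{lemma}
\begin{proof}
Let $x_l=\cos\vartheta_l$ with $\vartheta_l=(2l-1)\pi/(2J)$, and let $u_l$ be the Lagrange basis for these nodes. Discrete orthogonality of the Chebyshev polynomials gives
\[
u_l(x)=\frac1J\Big(1+2\sum_{j=1}^{J-1}T_j(x_l)T_j(x)\Big),\qquad
\sum_lu_l(x)^2=\frac1J\Big(1+2\sum_{j=1}^{J-1}T_j(x)^2\Big)\le2.
\]
Let $\Phi(\theta)=\frac1{2k+1}\sum_{j=-k}^k\cos j\theta$, and define
\[
\chi(\cos\theta,\cos\theta')=\Phi(\theta-\theta')+\Phi(\theta+\theta')-\Phi(\theta-\theta')\Phi(\theta+\theta').
\]
The right side is even in each angle separately, so $\chi$ is a polynomial of degree at most $2k$ in each variable. Since $\Phi(0)=1$, we have $\chi(x,x)=1$. Put $v_l(x)=\chi(x,x_l)$. The polynomial $x'\mapsto p(x')\chi(x,x')$ has degree less than $J$. Interpolating it at the nodes and setting $x'=x$ gives the stated identity.

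For $|z|,|z'|\le1$ we have $(z+z'-zz')^2\le\frac92(z^2+z'^2)$. The $2J$ angles $\pm\vartheta_l$ are equally spaced on the circle, and $\Phi^2$ has degree less than $2J$ and mean $1/(2k+1)$. Hence $\sum_lv_l^2\le\frac92\cdot\frac{2J}{2k+1}\le14$.
\end{proof}

\begin{definition}[Factored Diagonal Estimator]\label{def:estimator}
Let $\bv g^1,\ldots,\bv g^r$ be independent and uniform on $\{-1,1\}^n$. With $u_l,v_l$ as in Lemma~\ref{lem:factor} for degree $k$, set
\[
\bv m^{k,l}=\frac1r\sum_{z=1}^r\big(u_l(\bv A)\bv g^z\big)\odot\big(v_l(\bv A)\bv g^z\big),\qquad l=1,\ldots,J,
\]
where $\odot$ is the entrywise product. For $\deg p\le k$, the estimate of $\diag(p(\bv A))$ is $\bv L^k(p)=\sum_lp(x_l)\bv m^{k,l}$.
\end{definition}

All of these vectors can be formed from $\bv A^j\bv g^z$ with $j\le3k$, so they cost $3kr$ products in total. For a measure $\mu$ on $[-1,1]$, define its misfit at coordinate $i$ by
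\[
\zeta_i^k(\mu)=\sum_{l=1}^J\Big|m_i^{k,l}-\int u_lv_l\,d\mu\Big|.
\]
By Lemma~\ref{lem:factor}, every $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:misfit}
\Big|L_i^k(p)-\int p\,d\mu\Big|\le\|p\|_\infty\,\zeta_i^k(\mu).
\end{equation}

\begin{lemma}\label{lem:uniform}
If $\bv A$ is symmetric with $\|\bv A\|_2\le1$, then $\bv L^k(p)$ is unbiased and $\E\,\zeta_i^k(\mu_i)^2\le56/r$ for all $i$ and $k$.
\end{lemma}
\begin{proof}
Let $\bv a_l=u_l(\bv A)\bv e_i$ and $\bv b_l=v_l(\bv A)\bv e_i$. For a random sign vector $\bv g$, expanding $(\bv a_l^T\bv g)(\bv b_l^T\bv g)$ shows that it has mean $\bv a_l^T\bv b_l=\int u_lv_l\,d\mu_i$ and variance at most $2\|\bv a_l\|_2^2\|\bv b_l\|_2^2$. Unbiasedness follows. By the triangle inequality in $L^2$ and Cauchy--Schwarz,
\[
\E\,\zeta_i^k(\mu_i)^2\le\frac2r\Big(\sum_l\|\bv a_l\|_2\|\bv b_l\|_2\Big)^2\le\frac2r\int\sum_lu_l^2\,d\mu_i\cdot\int\sum_lv_l^2\,d\mu_i\le\frac{56}r.\qedhere
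\]
\end{proof}

\subsection{Multilevel Estimation}
If $N<12$, take $\tilde\mu_i$ to be a point mass at zero and $\tilde f_i=f(0)$. The error is at most $\omega_f(\pi)\le4\omega_f(1)$. Together with Section~\ref{sec:lower}, this gives all the claimed upper bounds in that case.

From now on $N\ge12$, and $K$ is the largest power of two with $K\le N/12$. Choose positive weights $w_k$, for $k\in\mathcal D_K$, that sum to at most one. For each $k\in\mathcal D_K$, run an independent copy of the estimator in Definition~\ref{def:estimator} with $r_k=\lceil w_kN/(6k)\rceil$ probes. The total cost is $\sum_k3kr_k\le N/2+6K\le N$. Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:level}
\E\,\zeta_i^k(\mu_i)^2\le\frac{Ck}{w_kN}.
\end{equation}
Let $p_j$ be the best uniform approximation to $f$ of degree at most $j$, and let $f_k=p_k-p_{\lfloor k/2\rfloor}$. By Jackson's theorem,
\begin{equation}\label{eq:split}
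p_K=p_0+\sum_{k\in\mathcal D_K}f_k,\qquad\|f_k\|_\infty\le C\omega_f(1/k),\qquad\|f-p_K\|_\infty\le C\omega_f(1/K).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We may assume $f$ is not constant. Let $S=\sum_{k\in\mathcal D_K}\sqrt k\,\omega_f(1/k)$ and $w_k=\sqrt k\,\omega_f(1/k)/S$. Return $\tilde f_i=p_0+\sum_kL_i^k(f_k)$. The errors at different levels are independent with mean zero. By \eqref{eq:misfit}, \eqref{eq:level} and \eqref{eq:split},
\[
\E(\tilde f_i-f(\bv A)_{ii})^2\le C\sum_{k\in\mathcal D_K}\frac{k\,\omega_f(1/k)^2}{w_kN}+C\omega_f(1/K)^2\le\frac{CS^2}N,
\]
where the last step uses $K>N/24$. Sum over $i$ and apply Markov's inequality.
\end{proof}

The success probability can be raised to $1-\delta$, with a constant factor loss in accuracy, by combining $O(\log(2/\delta))$ repetitions through the vector median procedure described in \cite{DM22}.

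\subsection{Local Spectral Densities}
To obtain measures, we fit the estimates from all levels with a weighted objective. Related weighted fits are used for the global density in \cite{MMRS24,LLY26}.

\begin{proof}[Proof of Theorem~\ref{thm:ldos}]
Given positive numbers $c_k$, let $\tilde\mu_i$ minimize $\sum_{k\in\mathcal D_K}c_k\zeta_i^k(\mu)$ over probability measures $\mu$ on $[-1,1]$. The objective is weakly continuous, so a minimizer exists. Finding it requires no further products.

Suppose that $\omega_f(1/k)\le\Omega c_k$ for some number $\Omega$ and all $k\in\mathcal D_K$. Apply \eqref{eq:misfit} to each $f_k$, once with $\tilde\mu_i$ and once with $\mu_i$. By \eqref{eq:split} and the minimality of $\tilde\mu_i$,
\[
\Big|\int f\,d(\tilde\mu_i-\mu_i)\Big|\le C\,\Omega\,Y_i,\qquad\text{where}\quad Y_i=c_K+\sum_{k\in\mathcal D_K}c_k\zeta_i^k(\mu_i).
\]
The variable $Y_i$ does not depend on $f$. By \eqref{eq:level},
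\[
(\E Y_i^2)^{1/2}\le c_K+C\sum_{k\in\mathcal D_K}c_k\sqrt{\frac k{w_kN}}.
\]

For (a), take $c_k=1/k$ and $w_k=1/(4\sqrt k)$. Every $1$-Lipschitz $f$ meets the condition with $\Omega=1$. The last display is at most $1/K+CN^{-1/2}\sum_kk^{-1/4}\le C/\sqrt N$.

For (b), take $c_k=\sqrt{N/k}$ and $w_k=1/|\mathcal D_K|$. By the lower bound in Theorem~\ref{thm:main}, every continuous $f$ meets the condition with $\Omega=Ce_N(f)$. The last display is at most $C|\mathcal D_K|^{3/2}$, so we may take $Z_i=CY_i$.

Finally, the mean of any estimate $\tilde\mu_i$ is within $W_1(\tilde\mu_i,\mu_i)$ of $A_{ii}$. An algorithm with $\frac1n\sum_i\E W_1(\tilde\mu_i,\mu_i)^2\le\epsilon^2$ on all inputs thus has accuracy $\sqrt3\epsilon$ for $f(x)=x$. Theorem~\ref{thm:main} then forces $\epsilon\ge c/\sqrt N$.
\end{proof}

\subsection{Specific Functions}
\begin{proof}[Proof of Corollary~\ref{cor:examples}]
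An affine change of variable takes any spectral interval to $[-1,1]$. Suppose that afterwards $f(\cos\theta)$ equals $\phi(R\sin(\theta/2))$ or $\phi(R\cos\theta)$, where $R\ge1$ and $\phi$ is a fixed bounded Lipschitz function with $\phi(0)\ne\phi(1)$. With constants depending on $\phi$, we have $\omega_f(1/k)\le C\min(1,R/k)$. The argument of $\phi$ moves between $0$ and $1$ over an angle of at most $\pi/R$, so also $\omega_f(1/R)\ge c$.

Theorem~\ref{thm:main} now gives $e_N(f)\le C\sqrt{R/N}$ for all $N$, and $e_N(f)\ge c\sqrt{R/N}$ for $N\ge R$. Since $e_N(f)$ is nonincreasing in $N$, it is at least a constant for $N<R$. The number of products is therefore $\Theta(R/\epsilon^2)$ for $\epsilon\le\epsilon_0$. This covers the first three rows. For the inverse, take $\phi(u)=1/(1+u^2)$ and $R=\sqrt{\kappa-1}$. For the exponential, take $\phi(u)=e^{-u^2}$ and $R=\sqrt t$. For the third row, take $\phi(u)=\cos u$ or $\phi(u)=1/(1+e^u)$, and $R=t$.

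For the sign function, the upper bound follows with $\phi(u)=\max(-1,\min(1,u))$ and $R=1/\eta$. For the lower bound, given a symmetric $\bv B$ with $\|\bv B\|_2\le1$, let
\[
\bv A=\begin{bmatrix}\eta\bv I&\bv B/2\\ \bv B/2&-\eta\bv I\end{bmatrix}.
\]
The matrix $\bv A^2$ is block diagonal with both blocks equal to $\eta^2\bv I+\bv B^2/4$, so the eigenvalues of $\bv A$ lie in the required set. A product with $\bv A$ costs two products with $\bv B$. The upper left block of $\sign(\bv A)=\bv A(\bv A^2)^{-1/2}$ is $\phi(R\bv B)$, with $\phi(u)=(1+u^2)^{-1/2}$ and $R=1/(2\eta)$. Accuracy $\epsilon$ for $\sign(\bv A)$ gives accuracy $\sqrt2\epsilon$ for this block, and the lower bound follows.

For $\bv A^s$, the function of $\theta$ is $|\sin(\theta/2)|^{2s}$, so $\omega_f(1/k)=\Theta(k^{-\min(2s,1)})$. When $s\ne1/4$, the terms in Theorem~\ref{thm:main} are comparable to a geometric sequence whose ratio is not one. Hence $e_N(f)=\Theta(N^{-\min(2s,1/2)})$, which gives the last row.
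\end{proof}

\appendix
\section{Moment Matching Analysis}\label{app:moments}
This appendix proves Lemma~\ref{lem:degree}. The reduction to block Krylov data is due to Chewi et al.\ \cite{CDL23}, and its use for general $f$ is due to \cite{DEM26}. We need only a limiting version, which has a short proof.

\subsection{Reduction to a Gram Matrix}
\begin{lemma}\label{lem:simulation}
Let $n>2N$ and $\bv A=\bv U^T\bv\Lambda\bv U$, with $\bv\Lambda$ a fixed diagonal matrix and $\bv U$ a uniformly random orthogonal matrix. Let $\bv Z\in\R^{n\times N}$ have independent standard Gaussian entries. The output of any $N$-query algorithm on $\bv A$ can be sampled from the matrices $\bv\Gamma_j=\bv Z^T\bv\Lambda^j\bv Z$, $0\le j\le2N$, by a randomized procedure that does not depend on $\bv\Lambda$.
\end{lemma}
\begin{proof}
We sample $\bv U$ gradually. At each stage it is known as an isometry from a subspace $S$ onto a subspace $S'$, and its remaining part is a uniformly random isometry from $S^\perp$ onto $(S')^\perp$. Initially both subspaces are zero.

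Let $\bv x$ be the $j$th query. If $\bv x\notin S$, map the normalized projection of $\bv x$ on $S^\perp$ to the normalized projection of the $j$th column $\bv z_j$ of $\bv Z$ on $(S')^\perp$, and enlarge both subspaces. Since $\bv z_j$ has not been used before, this has the correct conditional distribution. Now let $\bv w=\bv\Lambda\bv U\bv x$. If $\bv w\notin S'$, choose a uniformly random unit vector in $S^\perp$ as the preimage of the normalized projection of $\bv w$ on $(S')^\perp$, and enlarge both subspaces again. Answer the query with $\bv U^T\bv w$.

By induction, after $j$ queries $S'$ lies in the span of the vectors $\bv\Lambda^l\bv z_i$ with $l,i\le j$. Represent its vectors by their coefficients in this spanning set. Multiplication by $\bv\Lambda$ shifts the coefficients, and every other operation needs only inner products. These are determined by $\bv\Gamma_0,\ldots,\bv\Gamma_{2N}$.
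\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Assume $E=E_{4N}(f)>0$, and let $p$ be the best approximation of degree at most $4N$. By Chebyshev's alternation theorem, $f-p$ takes the values $\pm E$ alternately at $4N+2$ points. The divided difference at those points has coefficients of alternating sign and vanishes on polynomials of degree at most $4N$. Normalizing its positive and negative parts gives finitely supported probability measures $\nu_+,\nu_-$. They have the same moments up to order $4N$, and $|\int f\,d(\nu_+-\nu_-)|=2E$.

Consider either measure, with atoms $\lambda_l$ and weights $w_l$. Let $\bv\Lambda$ contain $n_l$ copies of $\lambda_l$, where $\sum_ln_l=n$ and $|n_l-nw_l|\le1$. Then $\bv\Gamma_j=\sum_l\lambda_l^j\bv S_l$, where the $\bv S_l$ are independent $N\times N$ Wishart matrices with $n_l$ degrees of freedom.

Keep $N$ fixed and let $n\to\infty$. By Stirling's formula, the density of $(\bv S_l-nw_l\bv I)/\sqrt n$ converges pointwise to that of $\sqrt{w_l}\,\bv G_l$. Here $\bv G_l$ is symmetric with independent centered Gaussian entries, of variance two on the diagonal and one above it. By Scheff\'e's lemma the convergence holds in total variation. Applying a linear map, the tuple
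\[
\Big(\frac{\bv\Gamma_j-n(\sum_lw_l\lambda_l^j)\bv I}{\sqrt n}\Big)_{j\le2N}
\qquad\text{converges in total variation to}\qquad
\Big(\sum_l\lambda_l^j\sqrt{w_l}\,\bv G_l\Big)_{j\le2N}.
\]
The centering and the covariance of the Gaussian limit depend only on moments up to order $4N$, so they agree for $\nu_+$ and $\nu_-$. By Lemma~\ref{lem:simulation}, the output distributions of an $N$-query algorithm on the two ensembles are at total variation distance $o(1)$.

If the algorithm has accuracy $\epsilon$, then on each ensemble the average entry of its output lies within $\epsilon+o(1)$ of the corresponding $\int f\,d\nu_\pm$ with probability at least $2/3$. For large $n$ these two intervals must intersect. Hence $2E\le2\epsilon$.
\end{proof}

\end{document}
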